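\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\E}{\mathbb{E}}

\title{A Few Well-Chosen Borders can Make any Balanced Marriage Market Nearly Efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I show that the losses from integration in matching markets do not require special preferences if borders can be drawn with knowledge of those preferences. Every balanced marriage market with strict and complete preferences can be split into at most $\kappa$ communities, with a stable matching in each, so that all but a fraction $1/\kappa$ of each side do at least as well as in any given matching. This fraction is best possible. The community sizes can be prescribed, provided that the community allowed to contain the exceptions is the largest by a margin of $8\kappa^3$. In every such market, therefore, merging $\kappa$ suitable communities loses the entire gap in average percentile rank between stability and efficiency, up to $1/\kappa$. With uniformly random preferences, there are with high probability three communities whose merger harms almost every proposer under deferred acceptance.
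\end{abstract}

\section{Introduction}

Many matching markets are run as several separate clearinghouses. Daycare places in Tokyo are allocated ward by ward, and Chinese universities divide their seats among provinces \citep{kamada2025}. A recent literature asks what is gained or lost when such markets merge. \citet{ortega2018} shows that integration under stable matching never harms more than half of the agents, and that it yields expected gains when preferences are random. \citet{ortega2019} constructs markets in which the average spouse falls by almost $3/8$ of the preference list, and bounds the loss by $1/2$. \citet{aue2020} observe that a school choice problem can be divided into districts so that no student gains from consolidation, although their construction does not ensure that anybody loses. These results leave the impression that sizeable losses need carefully built preferences.

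In this paper, I show that carefully drawn borders are enough. I ask what a society with \emph{arbitrary} preferences can achieve by running $\kappa$ separate stable markets. The answer is an approximate second welfare theorem, in which borders take the place of transfers: any matching can be equalled or improved upon for all but a fraction $1/\kappa$ of the agents, however large the society is.

My framework has $N$ men and $N$ women with strict and complete preferences. A planner who knows the preferences divides them into gender-balanced communities and selects a stable matching in each. Given any target matching, the planner can confine all agents who do worse than the target to a single community. The sizes of all communities can be fixed in advance, as long as that community is the largest by a margin of $8\kappa^3$ (Proposition \ref{p:sizes}). When sizes are free, at most $N/\kappa$ agents on each side need to do worse, and this is tight up to one agent (Proposition \ref{p:count}).

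It follows that $\kappa$ communities can bring the average percentile rank within $\varphi(\kappa)=\frac1\kappa-\frac1{2\kappa^2}$ of the utilitarian optimum. Their integration then loses the whole cost of stability, up to $\varphi(\kappa)$. No guarantee better than $\varphi(\kappa+1)$ holds in all markets (Proposition \ref{p:rank}). The two constants in \citet{ortega2019} are the first terms of this sequence, $\varphi(1)=1/2$ and $\varphi(2)=3/8$. If the planner uses a lottery to protect every individual, the smallest risk that can always be guaranteed is asymptotically $2\ln N/\kappa$, for $\ln N\ll\kappa\le N^{o(1)}$ (Proposition \ref{p:lottery}).

In typical markets very few borders are needed. With independent and uniformly random preferences, there are with high probability three communities in which men-proposing deferred acceptance gives men an average rank below $2.7$. Merging them raises this rank to about $\ln N$ and harms all but a vanishing fraction of men. For three other communities, with suitably selected stable matchings, the merger worsens the average rank of all agents by more than 21\% (Proposition \ref{p:random}). The expected gains in \citet{ortega2018} thus depend on borders being independent of preferences.

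I build on several earlier ideas. Deferred acceptance with levels is due to \citet{kiraly2011} and \citet{kavitha2014}. Kavitha shows that $k$ levels give a matching of at least $k/(k+1)$ times the maximum size, and the matching is stable within each level \citep[see also][]{kavitha2020}. The upper bound in Proposition \ref{p:count} is an application of her result. I derive it from a weighted version that uses the discrete salaries of \citet{crawford1981}. Levels give no control over community sizes, and for this I combine Scarf's lemma with rounding, in the spirit of \citet{nguyen2018}. \citet{mcafee2002} studies the value of a few classes when matching is assortative across classes and random within them. The gap between stable and optimal matchings in random markets is well known \citep{omero1997,nikzad2022}. Proposition \ref{p:random} shows that it appears as a loss from merging only three markets, much as Braess's paradox is typical in random networks \citep{valiant2010}.

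\section{Model}

A \emph{society} has $N$ men and $N$ women. Each agent strictly ranks all agents of the other gender and prefers any of them to remaining single. A \emph{community} of size $n$ is a set of $n$ men and $n$ women. A \emph{matching} pairs every man with a different woman. It is \emph{stable} in a community if no man and woman of that community prefer each other to their partners. Every community has a stable matching, and men-proposing deferred acceptance finds the one that is best for all men \citep{gale1962}.

A \emph{stable fragmentation} is a partition of the society into communities, together with a matching $\nu$ that pairs agents within their communities and is stable in each of them. I compare $\nu$ with an arbitrary matching $\mu$, called the \emph{target}. An agent \emph{falls short} if he or she strictly prefers the partner in $\mu$ to the partner in $\nu$. A pair $(m,w)$ is \emph{admissible} if $w\succcurlyeq_m\mu(m)$ and $m\succcurlyeq_w\mu(w)$.

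Welfare is measured as in \citet{ortega2019}. The \emph{raw rank} $\rk_x(y)\in\{1,\dots,N\}$ is the position of $y$ in the list of $x$ over the whole society. The \emph{average percentile rank} of a matching is
\[
R(\nu)=\frac1{2N^2}\sum_x \rk_x(\nu(x)).
\]
If the communities integrate and adopt a stable matching $\nu_S$ of the society, the \emph{average gains from integration} are $\overline\Gamma=R(\nu)-R(\nu_S)$. Let $R^*$ be the minimum of $R$ over all matchings. The \emph{cost of stability} is $\Delta=\min R(\nu_S)-R^*$, where the minimum is over the stable matchings of the society. If the best of these is adopted, no fragmentation gives $\overline\Gamma<-\Delta$.

\section{Results}

The first result says that the agents who fall short can all be placed in the largest community.

\begin{proposition}\label{p:sizes}
Let $\kappa\ge2$, and let $n_1,\dots,n_\kappa$ be positive integers with sum $N$ such that $n_\kappa\ge\max_{c<\kappa}n_c+8\kappa^3$. For all preferences and every target, there is a stable fragmentation into communities $C_1,\dots,C_\kappa$ of sizes $n_1,\dots,n_\kappa$ in which nobody outside $C_\kappa$ falls short.
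\end{proposition}

\begin{proof}
I use the following form of Scarf's lemma \citep{scarf1967,aharoni2003,nguyen2018}. There are finitely many contracts, each involving a nonempty set of participants. Each participant has a positive capacity and strictly ranks the contracts that involve it. Then there are nonnegative weights on contracts, respecting all capacities, such that every contract $e$ is \emph{dominated}. This means that some participant in $e$ is at full capacity and ranks all its contracts of positive weight weakly above $e$.

Let $k=\kappa-1$. The participants are the agents, with capacity one, and the labels $c=1,\dots,k$, with capacity $q_c=n_c+8k^2$. By assumption,
\begin{equation}\label{e:cap}
q_1+\dots+q_k+q_c\le N\qquad\text{for every }c\le k.
\end{equation}
There is a contract $(m,w,c)$ for every admissible pair $(m,w)$ and every label $c$. The rankings are lexicographic.
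\begin{enumerate}
\item A man prefers lower labels, and then better women.
\item A woman prefers higher labels, and then better men.
\item A label follows a fixed order of the women. It ranks contracts with the same woman as she does.
\end{enumerate}
Take the weights given by Scarf's lemma, and let $\ell_c$ be the total weight of label $c$.

\emph{Step 1: every label is full.} Suppose $\ell_c<q_c$. For each man $m$, the contract $(m,\mu(m),c)$ must be dominated at $m$ or at $\mu(m)$. So either $m$ has weight one on labels at most $c$, or $\mu(m)$ has weight one on labels at least $c$. Summing over men,
\[
N\le(\ell_1+\dots+\ell_c)+(\ell_c+\dots+\ell_k)<q_1+\dots+q_k+q_c,
\]
which contradicts \eqref{e:cap}.

\emph{Step 2: there is no blocking within a label.} Suppose that $(m,w',c)$ and $(m',w,c)$ have positive weight, with $w\succ_m w'$ and $m\succ_w m'$. Then $(m,w)$ is admissible. Man $m$ ranks $(m,w,c)$ above $(m,w',c)$, while both $w$ and $c$ rank it above $(m',w,c)$. Thus $(m,w,c)$ is not dominated, a contradiction.

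\emph{Step 3: rounding.} Regard the contracts of positive weight as edges of a bipartite multigraph between men and women. Call a set of disjoint edges a packing, and let $v(A)\in\mathbb Z^k$ count the edges of each label in a packing $A$. The bipartite matching polytope is integral. By Step 1 and Carath\'eodory's theorem, $(q_1,\dots,q_k)$ is therefore a convex combination of at most $k+1$ vectors $v(A)$.

I claim that for packings $A,B$ and $\lambda\in[0,1]$ there is a packing $D\subseteq A\cup B$ with
\[
v(D)\ge\lambda v(A)+(1-\lambda)v(B)-8k
\]
in every coordinate. The method is that of \citet{grandoni2014}. The symmetric difference of $A$ and $B$ consists of alternating paths and cycles. Lay its edges on a line as unit segments, one component after another and in order along each component. By \citet{stromquist1985}, given $r$ finite nonatomic measures on an interval, some union of at most $r$ intervals contains a fraction $\lambda$ of each. Hence a union $U$ of at most $2k$ intervals contains, for every label, a fraction $\lambda$ of its $A$-segments and of its $B$-segments.

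Keep $A\cap B$, the $A$-edges inside $U$, and the $B$-edges outside $U$. Two kept edges can meet in only two ways. Either they are consecutive and separated by an endpoint of $U$, or they are the first and last edges of a cycle that is cut by an endpoint of $U$. Delete one edge from each such pair. Each of the at most $4k$ endpoints costs at most two edges, counting any segment that it cuts. This proves the claim.

Applying the claim at most $k$ times gives one packing with at least $q_c-8k^2=n_c$ edges of each label $c$. Let $C_c$ consist of exactly $n_c$ of these couples. They are admissible, and they form a stable matching of $C_c$ by Step 2. The remaining agents form $C_\kappa$, in which any stable matching can be used.
\end{proof}

\citet{ortega2019} assumes that all communities have the same size $n$. If $N=\kappa n$, with $\kappa\ge3$ and $n\ge8\kappa^3$, apply Proposition \ref{p:sizes} to the sizes $n,\dots,n,2n$. Then split the last community in half and choose a stable matching in each half. This gives $\kappa$ communities of size exactly $n$, with nobody falling short outside two of them.

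All my lower bounds come from one structure. A \emph{ladder} is a list of men $m_1,\dots,m_L$ and women $w_1,\dots,w_L$ such that each $m_i$ prefers higher indexes among $w_i,\dots,w_L$, and each $w_j$ prefers lower indexes among $m_1,\dots,m_j$. A couple $(m_i,w_j)$ is \emph{upward} if $i\le j$. In a stable fragmentation, the \emph{threshold} of a community that contains upward couples is the smallest index of a woman in one of them.

\begin{lemma}\label{l:ladder}
In a stable fragmentation, the upward couples $(m_{i_1},w_{j_1}),\dots,(m_{i_r},w_{j_r})$ of a ladder in one community can be ordered so that
\[
i_1<\dots<i_r\le j_r<\dots<j_1.
\]
If $J=\{a,\dots,b\}\subseteq\{1,\dots,L\}$ contains no threshold, then at least $|J|$ of the women $w_1,\dots,w_b$, and at least $|J|$ of the men $m_a,\dots,m_L$, are not in upward couples.
\end{lemma}

\begin{proof}
If two upward couples $(m_i,w_j)$ and $(m_{i'},w_{j'})$ of a community had $i<i'$ and $j<j'$, then $(m_i,w_{j'})$ would block. This gives the ordering. In particular, each upward couple has $i\le t\le j$, where $t$ is the threshold of its community. If $j\le b$, then $t<a$, and so $i<a$. Thus at most $a-1$ of the first $b$ women are in upward couples. The argument for men is symmetric.
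\end{proof}

In the \emph{plain ladder}, $L=N$, all men prefer women with higher indexes, all women prefer men with lower indexes, and $\mu(m_i)=w_i$. Both members of a couple fall short if it is not upward. A community with $r$ upward couples and threshold $t$ has $r-1$ couples with $i\le t<j$. The society must then have at least $r-1$ couples with $j\le t<i$. So the conclusion of Proposition \ref{p:sizes} fails if $n_\kappa<\max_{c<\kappa}n_c-1$. Its condition is necessary up to an additive term that does not depend on $N$.

When sizes are free, the additive term can be removed and the agents can be given weights. The idea is to let couples trade at a few fictitious prices, and then to turn each price into a community.

\begin{lemma}\label{l:prices}
Let $\mu(m_i)=w_i$, and give $m_i$ and $w_i$ weights $a_i,b_i\ge0$. Let $T\subset\mathbb R$ be finite, and let $g_i$ be the length of the longest open subinterval of $[-b_i,a_i]$ that avoids $T$. There is a stable fragmentation with at most $|T|$ communities in which nobody falls short, and possibly one residual community, of total weight at most $\sum_i g_i$.
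\end{lemma}

\begin{proof}
Allow the contract $(m_i,w_j,t)$ if the pair is admissible, $t\in T$ and $-b_j\le t\le a_i$. Men prefer lower prices and women prefer higher prices. At equal prices they follow their own preferences, and any contract is better than none. Deferred acceptance gives a stable set of contracts. The couples with a given price form a community. Their matching is stable, because a blocking pair would be admissible and would block at that price. The agents without a contract form the residual community, with any stable matching.

Let $p_i$ be the price paid by $m_i$, or $a_i$ if he has no contract. Let $r_i$ be the price received by $w_i$, or $-b_i$ if she has none. Payments cancel, so the residual community has weight $\sum_i(p_i-r_i)$. We have $p_i\le a_i$ and $r_i\ge-b_i$. No $t\in T$ satisfies $r_i<t<p_i$, since $(m_i,w_i,t)$ would block. Hence $p_i-r_i\le g_i$.
\end{proof}

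\begin{proposition}\label{p:count}
For all $N$ and $\kappa$, all preferences and every target, there is a stable fragmentation with at most $\kappa$ communities in which at most $N/\kappa$ men and at most $N/\kappa$ women fall short. For every $N$, there are preferences and a target such that at least $N/\kappa-1$ men fall short in every stable fragmentation with at most $\kappa$ communities.
\end{proposition}

\begin{proof}
Apply Lemma \ref{l:prices} with $a_i=1$, $b_i=0$ and $T=\{1/\kappa,\dots,(\kappa-1)/\kappa\}$. The residual community has size at most $N/\kappa$.

For the lower bound, let $\mu(m_i)=w_i$ and consider the preferences
\[
m_i:\ w_N\succ\dots\succ w_1,\qquad
w_j:\ m_{j+1}\succ\dots\succ m_N\succ m_1\succ\dots\succ m_j.
\]
This is a ladder, and a man falls short exactly when his couple is not upward. Let $h$ be the number of such men. By Lemma \ref{l:ladder}, an interval without thresholds has at most $h$ elements. If there are fewer than $\kappa$ thresholds, then $N\le\kappa+\kappa h$.

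Otherwise every community has a threshold, say $t_1<\dots<t_\kappa$. Take a woman $w_j$ with $j<t_1$. Let $m_i$ be her husband, who falls short, and let $t$ be the threshold of their community. He prefers $w_t$ to his wife, and the husband of $w_t$ has index at most $t$. So $(m_i,w_t)$ would block if $i>t$, and therefore $i\le t_\kappa$. All men with index above $t_\kappa$ also fall short. Hence $(t_1-1)+(N-t_\kappa)\le h$. Adding the $\kappa-1$ inner intervals and the thresholds again gives $N\le\kappa+\kappa h$.
\end{proof}

The guarantees for men in Propositions \ref{p:sizes} and \ref{p:count} remain valid if every community simply runs men-proposing deferred acceptance, which can only help them.

Proposition \ref{p:count} also describes partial integration. Let $\mu$ be the status quo in a society with many small communities. The society can be regrouped into at most $\kappa$ stable markets while harming at most a fraction $1/\kappa$ of its agents. This may require breaking up the old communities. In the example above, a community made of $\mu$-couples is a smaller copy of the example, so all but one of its men fall short.

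The next question is how large the losses from integration can be in a given market. Recall that $\varphi(\kappa)=\frac1\kappa-\frac1{2\kappa^2}$.

\begin{proposition}\label{p:rank}
For all $N$ and $\kappa$ and all preferences, some stable fragmentation with at most $\kappa$ communities has $R(\nu)\le R^*+\varphi(\kappa)$. Its integration gives
\[
\overline\Gamma\le-\Delta+\varphi(\kappa)
\]
in every stable matching of the society. For fixed $\kappa$, there are arbitrarily large societies in which every stable fragmentation with at most $\kappa$ communities has $R(\nu)\ge R^*+\varphi(\kappa+1)-O(N^{-1/2})$.
\end{proposition}

\begin{proof}
Let $\mu$ attain $R^*$, and use the fragmentation in the proof of Proposition \ref{p:count}. Its residual community has size $h\le N/\kappa$. In each unmarried pair of that community, at most one agent prefers the other to his or her spouse. The ranks measured within the community thus sum to at most $h^2+h$. Agents outside it add at most $N-h$ to each of these $2h$ ranks, and the same agents' ranks under $\mu$ sum to at least $2h$. Therefore
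\[
R(\nu)-R^*\le\frac{2h(N-h)+h^2}{2N^2}=\frac hN-\frac{h^2}{2N^2}\le\varphi(\kappa).
\]
The bound on $\overline\Gamma$ follows from the definition of $\Delta$.

For the lower bound, let $N=L^2$ and take $L$ ladders of length $L$. A man with index $i$ first lists the women of his own ladder with index at least $i$, and then all other women. Both parts are in decreasing order of index. A woman with index $j$ first lists the men of her own ladder with index at most $j$, and then all other men. Both parts are in increasing order of index. Ties are broken arbitrarily. Matching equal indexes within each ladder shows that $R^*\le1/L$.

Fix a stable fragmentation with at most $\kappa$ communities. Call a couple bad if it is not an upward couple of a single ladder, and let $h=fN$ be the number of bad couples. Each ladder has an interval of at least $(L-\kappa)/(\kappa+1)$ indexes without thresholds. By Lemma \ref{l:ladder}, $f\ge\frac1{\kappa+1}-\frac1L$.

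In a bad couple with indexes $(i,j)$, the man's raw rank of his wife is at least $L(L-j)$, and hers of him is at least $L(i-1)$. The sum of $i-j$ over all couples is zero, so
\[
2N^2R(\nu)\ge L(L-1)h+L\sum_{\text{upward}}(j-i).
\]
By Lemma \ref{l:ladder}, $r$ upward couples in the same ladder and community contribute at least $r(r-1)$ to the last sum. There are at most $\kappa L$ such groups, with $N-h$ couples in total. By convexity the sum is at least $(N-h)^2/(\kappa L)-N$. Thus
\[
R(\nu)\ge\frac12\left(f+\frac{(1-f)^2}{\kappa}\right)-\frac1L.
\]
The first term is increasing for $f\ge\frac1{\kappa+1}$, and it equals $\varphi(\kappa+1)$ at $f=\frac1{\kappa+1}$.
\end{proof}

With $\kappa\ge3$ communities of equal size $n\ge8\kappa^3$, Proposition \ref{p:sizes} similarly gives $\overline\Gamma\le-\Delta+2/\kappa$.

So far the planner may always sacrifice the same agents. One could hope that a lottery over fragmentations reduces everyone's risk to order $1/\kappa$. In fact, protecting every individual costs an additional factor of $2\ln N$.

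\begin{proposition}\label{p:lottery}
Let $\kappa\ge2$ and $N\to\infty$. For all preferences and every target, there is a lottery over stable fragmentations with at most $\kappa$ communities in which each agent falls short with probability at most $(1+o(1))\ln N/\lfloor\kappa/2\rfloor$. If $\kappa/\ln N\to\infty$ and $\kappa=N^{o(1)}$, then in the plain ladder every such lottery makes some agent fall short with probability at least $(2-o(1))\ln N/\kappa$.
\end{proposition}

\begin{proof}
By the minimax theorem, it suffices to bound the weight of the residual community in Lemma \ref{l:prices} for arbitrary weights that sum to one. Set
\[
k=\lfloor\kappa/2\rfloor,\qquad \rho=\frac1{N\ln N},\qquad \delta=\frac{\ln(1+1/\rho)}k,\qquad t_j=\rho(e^{j\delta}-1),
\]
so that $t_0=0$ and $t_k=1$. The set $T=\{\pm t_j:0\le j<k\}$ has at most $\kappa-1$ elements. For $t_j\le z\le t_{j+1}$ we have $z-t_j\le(1-e^{-\delta})(z+\rho)\le\delta(z+\rho)$. Hence $g_i\le\delta(a_i+b_i+\rho)$, and
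\[
\sum_i g_i\le\delta(1+N\rho)=(1+o(1))\frac{\ln N}k.
\]

For the lower bound, let $p$ be an upper bound on every agent's probability of falling short. We may assume $1/\kappa\le p\le3\ln N/\kappa$, so that $p\to0$. Let $G(u)$ be the size of the longest interval of integers in $[1,u]$ without thresholds. Lemma \ref{l:ladder} gives $\E G(u)\le pu$.

Fix $\theta>0$. If a block $(u,(1+\theta)u]\subseteq[\kappa^2,N/2]$ contains $r$ thresholds, then $(r+1)(G((1+\theta)u)+1)\ge\theta u$. By Jensen's inequality, and because $pu\ge\kappa\to\infty$,
\[
\E r\ge\frac{\theta u}{(1+\theta)pu+1}-1=(1-o(1))\frac{\theta}{(1+\theta)p}.
\]
There are $(1-o(1))\ln N/\ln(1+\theta)$ disjoint blocks of this kind. The same argument applies to the upper half of the ladder, using men and counting from the top. There are at most $\kappa$ thresholds, so
\[
\kappa\ge(2-o(1))\frac{\theta}{(1+\theta)\ln(1+\theta)}\cdot\frac{\ln N}p.
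\]
Letting $\theta\to0$ completes the proof.
\end{proof}

I now turn to random markets, where integration across fixed borders is known to yield expected gains. Here $\Delta\to0$, so Proposition \ref{p:rank} is uninformative and raw ranks are the relevant scale. An event holds \emph{with high probability} if its probability tends to one as $N\to\infty$.

\begin{proposition}\label{p:random}
Let all preferences be independent and uniformly random. The following hold with high probability.
\begin{enumerate}
\item[(a)] There is a partition into three communities in which men-proposing deferred acceptance gives men an average raw rank below $2.7$. In every stable matching of the society, their average raw rank is at least $(1-o(1))\ln N$, and all but $o(N)$ of them are strictly worse off.
\item[(b)] There is a stable fragmentation into three communities in which the average raw rank of all agents is below $0.82\sqrt N$. In every stable matching of the society, it is at least $(1-o(1))\sqrt N$.
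\end{enumerate}
Both statements also hold with $\kappa$ communities of equal size, for any $\kappa\ge11$ that divides $N$.
\end{proposition}

The proof takes an optimal assignment and shows that its couples can be coloured with three colours so that no blocking pair joins two couples of the same colour. It needs one lemma on assignments and one on random graphs. Let $Z$ satisfy $\Pr(Z>z)=z/(e^z-1)$ for $z>0$. Integrating this tail gives
\[
\E Z=\zeta(2),\qquad \E Z^2=4\zeta(3),\qquad \E\sqrt{2Z}=\sqrt{\pi/8}\;\zeta(3/2)<1.638,
\]
where $\zeta$ is the Riemann zeta function.

\begin{lemma}\label{l:assign}
Let $(d_{ij})$ be an $N\times N$ matrix of independent exponential costs with mean $N$, and let the permutation $\sigma$ minimize $\sum_i d_{i\sigma(i)}$. The empirical distribution of the costs $d_{i\sigma(i)}$ converges in probability to the law of $Z$. With high probability, their maximum is $O(\ln^2N)$ and $\sum_i d_{i\sigma(i)}^8=O(N)$.
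\end{lemma}

\begin{proof}
\emph{Tail bounds.} I use an expansion argument, as does \citet{talagrand1995}. Let $\beta(s)=12\ln(eN/s)$. Let $\mathcal E$ be the event that, for every $1\le s\le N/2$, any $\lceil s/2\rceil$ rows and $N-s$ columns meet in an entry at most $\beta(s)$, and likewise with rows and columns exchanged. It fails with probability at most
\[
2\sum_{s\le N/2}(eN/s)^{2s}e^{-s\beta(s)/4}=2\sum_{s\le N/2}\left(\frac s{eN}\right)^s=o(1).
\]
Assume $\mathcal E$. Take any matrix with $0\le d'_{ij}\le d_{ij}+1$ and any optimal assignment for it, relabelled as the identity. By linear programming duality there are numbers $z_j$ with $d'_{ii}+z_i\le d'_{ij}+z_j$ for all $i,j$. Normalize them to have median zero. Put $s_r=\lfloor N/2^r\rfloor$ and $t_1=0$. As long as $s_r\ge1$, put $t_{r+1}=t_r+\beta(s_r)+1$, so that $t_{r+1}=O(r^2)$.

I claim that at most $s_r$ of the $z_j$ exceed $t_r$, and at most $s_r$ are below $-t_r$. This holds for $r=1$. Suppose it holds for $r$. By $\mathcal E$, all but at most $s_{r+1}$ rows $i$ have $d'_{ij}\le\beta(s_r)+1$ for some $j$ with $z_j\le t_r$. For these rows, $z_i\le d'_{ii}+z_i\le t_{r+1}$. Likewise, all but at most $s_{r+1}$ columns $j$ have $d'_{ij}\le\beta(s_r)+1$ for some $i$ with $z_i\ge-t_r$. For these columns, $z_j\ge z_i-d'_{ij}\ge-t_{r+1}$. This proves the claim.

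The same inequalities show that $d'_{ii}\le2t_{r+1}$ for all but at most $2s_{r+1}$ indexes. Hence $\max_i d'_{ii}=O(\ln^2N)$ and $\sum_i(d'_{ii})^8=O(N)$. Taking $d'=d$ gives the stated bounds.

\emph{Convergence.} \citet[Theorems 1, 2 and 4]{aldous2001} proves that $d_{1\sigma(1)}$ converges to $Z$ in distribution and that its mean tends to $\zeta(2)$. He also proves that, for every $\delta>0$, there is $\varepsilon_0>0$ such that assignments differing from $\sigma$ in an expected fraction at least $\delta$ of the rows have expected cost at least $(\zeta(2)+\varepsilon_0-o(1))N$.

Fix a continuous $g:[0,\infty)\to[0,1]$, and write $H(\tau)=\sum_i g(d_{i\tau(i)})$ for a permutation $\tau$. Fix $\delta>0$ and $0<\varepsilon<\min(\varepsilon_0,1)$. Let $\tau$ be optimal for the costs $d_{ij}+\varepsilon g(d_{ij})$. Its original cost is within $\varepsilon N$ of the optimum, so $\E H(\tau)\ge\E H(\sigma)-\delta N$ for large $N$. The difference $D$ between the two optimal values satisfies
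\[
0\le\varepsilon H(\tau)\le D\le\varepsilon H(\sigma)\le\varepsilon N.
\]
On $\mathcal E$, truncating all costs at $\ln^3N$ changes neither optimal value, by the tail bound applied to the truncated matrices. Changing one row changes a truncated optimal value by at most $\ln^3N$. The bounded differences inequality and the boundedness of $D/N$ therefore give $(D-\E D)/N\to0$ in probability. With high probability,
\[
H(\sigma)\ge D/\varepsilon\ge\E H(\tau)-\delta N\ge\E H(\sigma)-2\delta N.
\]
Since $\delta$ is arbitrary and the same argument applies to $1-g$, we obtain $H(\sigma)/N\to\E g(Z)$ in probability.
\end{proof}

\begin{lemma}\label{l:graph}
For each $N$, let $(x_i,y_i)_{i\le N}$ be positive numbers with $x_iy_j\le N$ and $\sum_i(x_i+y_i)^8=O(N)$. Suppose their empirical distribution converges to that of a pair $(X,Y)$ of positive random variables with
\[
\lambda=\E[XY]+\sqrt{\E X^2\,\E Y^2}<e.
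\]
Draw each arc $i\to j$, $i\ne j$, independently with probability $x_iy_j/N$, and then ignore directions. With high probability, the graph has no subgraph of minimum degree at least three, and it has at least $(e^{-2\E X\E Y}-o(1))N$ isolated vertices.
\end{lemma}

\begin{proof}
This is an inhomogeneous random graph with kernel $xy'+x'y$. It converges locally in probability to the branching process in which the root has type $(X,Y)$, and the children of type $(x,y)$ form a Poisson process with density $xy'+x'y$ relative to the law of $(X,Y)$ (\citealp{bollobas2007}; \citealp[Chapter 3]{hofstad2024}). The fraction of isolated vertices thus tends to $\E e^{-X\E Y-Y\E X}$, which is at least $e^{-2\E X\E Y}$ by Jensen's inequality.

Let $f_r(x,y)$ be the probability that type $(x,y)$ is the root of a complete binary tree of descendants of depth $r$. Define
\[
(\mathcal Tf)(x,y)=x\,\E[Yf(X,Y)]+y\,\E[Xf(X,Y)].
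\]
Then $f_0=1$ and $f_{r+1}=\Psi(\mathcal Tf_r)$, where $\Psi(z)$ is the probability that a Poisson variable with mean $z$ is at least two. Since $\Psi'(z)=ze^{-z}\le1/e$, we have $\Psi(z)\le z/e$. The operator $\mathcal T$ is self-adjoint on $L^2$, and its nonzero eigenvalues are among $\E[XY]\pm\sqrt{\E X^2\E Y^2}$. Therefore $\|f_r\|_2\le(\lambda/e)^r\to0$.

A vertex in a subgraph of minimum degree at least three is the root of such a binary tree whenever its $r$-neighbourhood is a tree. So, for each $\delta>0$, with high probability every such subgraph has at most $\delta N$ vertices.

It remains to exclude small subgraphs. One with $s$ vertices needs at least $3s/2$ arcs. By H\"older's inequality, the expected number of arcs within $s$ given vertices is at most $Ks(s/N)^{3/4}$, for a constant $K$. For small $\delta$, the Chernoff bound shows that the probability of such a subgraph on at most $\delta N$ vertices is at most
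\[
\sum_{s\le\delta N}\left(\frac{eN}s\right)^s\left(eK(s/N)^{3/4}\right)^{3s/2}
=\sum_{s\le\delta N}\left(K'(s/N)^{1/8}\right)^s,
\]
where $K'$ is another constant. This tends to zero if $K'\delta^{1/8}<1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:random}]
Let all $\xi_{ij}$ and $\eta_{ij}$ be independent and uniform on $[0,1]$. Man $m_i$ prefers women $w_j$ with smaller $\xi_{ij}$, and woman $w_j$ prefers men $m_i$ with smaller $\eta_{ij}$. Let $F$ be the distribution function of $\xi_{ij}+\eta_{ij}$, so that $F(s)=s^2/2$ for $s\le1$. Define costs
\[
\text{(a)}\quad d_{ij}=-N\ln(1-\xi_{ij}),\qquad
\text{(b)}\quad d_{ij}=-N\ln\bigl(1-F(\xi_{ij}+\eta_{ij})\bigr).
\]
In both cases they are independent exponentials with mean $N$. Let $\mu$ be the matching of minimum total cost. By symmetry, we may condition on $\mu(m_i)=w_i$ for all $i$. Put
\[
\text{(a)}\quad (x_i,y_i)=(N\xi_{ii},\eta_{ii}),\qquad
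\text{(b)}\quad (x_i,y_i)=\sqrt N\,(\xi_{ii},\eta_{ii}).
\]

\emph{Step 1: the couples of $\mu$.} Let $U$ be uniform on $[0,1]$ and independent of $Z$. In case (a), $x_i=N(1-e^{-d_{ii}/N})$, and the $y_i$ are independent and uniform given the costs. By Lemma \ref{l:assign}, the empirical distribution of $(x_i,y_i)$ converges in probability to that of $(Z,U)$. For this limit,
\[
\lambda=\zeta(2)/2+\sqrt{4\zeta(3)/3}<2.1.
\]
In case (b), Lemma \ref{l:assign} gives $\xi_{ii}+\eta_{ii}\le1$ for all $i$ with high probability. Then $(x_i+y_i)^2/2=N(1-e^{-d_{ii}/N})$, and the ratios $x_i/(x_i+y_i)$ are independent and uniform given the costs. The limit is $\sqrt{2Z}\,(U,1-U)$, for which $\lambda=\zeta(2)<1.7$.

In both cases $\lambda<e$, the eighth-moment condition of Lemma \ref{l:graph} holds with high probability, and $e^{-2\E X\E Y}\ge e^{-\zeta(2)}>0.19$.

\emph{Step 2: the blocking graph.} Join couples $i$ and $j$ if $(m_i,w_j)$ or $(m_j,w_i)$ blocks $\mu$. Let $\mathcal B$ be the event that this graph has a subgraph of minimum degree at least three, or has fewer than $0.19N$ isolated vertices, or that $\mu$ violates the claimed bound on the average raw rank.

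Fix the diagonal variables $(\xi_{ii},\eta_{ii})$. The event that the identity is optimal is increasing in the off-diagonal variables, whereas $\mathcal B$ is decreasing in them. An increasing and a decreasing event of independent variables are negatively correlated \citep{harris1960}. It therefore suffices to bound the probability of $\mathcal B$ when the off-diagonal variables are redrawn independently, without conditioning on optimality.

After the redrawing, the pairs $(m_i,w_j)$ block independently with probabilities $\xi_{ii}\eta_{jj}=x_iy_j/N$. By Step 1, Lemma \ref{l:graph} applies (pass to almost surely convergent subsequences). Moreover, the sum of $\rk-1$ over the relevant agents is a sum of independent indicators. For men in case (a), its mean is at most $\sum_i x_i=(\zeta(2)+o(1))N$. For all agents in case (b), its mean is at most $\sqrt N\sum_i(x_i+y_i)\le1.638N^{3/2}$. Both estimates hold with high probability. Since $1+\zeta(2)<2.7$ and $1.638/2<0.82$, Chebyshev's inequality gives the rank bounds. Hence $\Pr(\mathcal B)\to0$.

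\emph{Step 3: the communities.} Outside $\mathcal B$, the blocking graph can be emptied by repeatedly deleting a vertex of degree at most two. Colouring the vertices in reverse order uses three colours, and isolated vertices can be recoloured so that all three appear. Each colour is a community in which $\mu$ is stable.

For $\kappa\ge11$ communities of size $n=N/\kappa$, note that at least $2n$ vertices are isolated. The other vertices form colour classes of sizes $a_1,a_2,a_3$ with sum at most $(\kappa-2)n$, so $\sum_c\lceil a_c/n\rceil\le\kappa$. Cut these classes into $\kappa$ groups of size at most $n$, some possibly empty, and fill the groups with isolated vertices.

In case (a), $\mu$ is Pareto efficient for men, because it minimizes the sum of their costs. It is therefore the men-optimal stable matching of each community.

\emph{Step 4: integration.} With high probability, the product of the men's and women's average raw ranks is $(1+o(1))N$ in all stable matchings of the society \citep{pittel1992}. The inequality between arithmetic and geometric means completes (b).

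In the men-optimal stable matching, these two averages are $(1+o(1))\ln N$ and $(1+o(1))N/\ln N$ with high probability \citep{pittel1989}. So all but $o(N)$ women rank their husband at most $N/\sqrt{\ln N}$. The expected number of pairs $(m,w)$ in the society with $\rk_m(w)\le(\ln N)^{1/4}$ and $\rk_w(m)\le N/\sqrt{\ln N}$ is $o(N)$. Thus all but $o(N)$ men have a wife of raw rank above $(\ln N)^{1/4}$, and no stable matching is better for any man. Under $\mu$ only $o(N)$ men have such a wife. This completes (a).
\end{proof}

\section{Conclusion}

In a balanced marriage market, a few suitably chosen communities can do almost as well as any matching while respecting stability within their borders. Whenever stability is costly, there are therefore borders whose removal is costly too. When preferences are uniformly random, three communities are enough for integration to harm almost every proposer.

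The borders in this paper depend on preferences, so the results do not say that existing borders are beneficial. Guarantees for both sides also depend on which stable matching is selected. If the target gives every woman her first choice and every man his last, men-proposing deferred acceptance gives at most one woman per community her target partner. Applied to school choice, the model treats each seat as an agent, so a school's seats may be divided among districts.

Three questions remain open. The first is whether the margin $8\kappa^3$ in Proposition \ref{p:sizes} can be removed. The second is where the best guarantee in Proposition \ref{p:rank} lies between $\varphi(\kappa+1)$ and $\varphi(\kappa)$ for $\kappa\ge2$. The third is how much a planner can achieve when agents may misreport their preferences to influence the borders.

\end{document}
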